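# GENERIC UNIQUENESS OF OPTIMAL POLICIES IN MARKOV DECISION PROCESSES WITH GENERAL DISCOUNT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite Markov Decision Process with constant data and exponential discounting, only finitely many policies matter. Accidental ties between actions are therefore confined to finitely many discount factors. Once the discount function or the data vary with time, a continuum of policies competes and this argument is lost. Yet uniqueness of the optimal action is the usual assumption under which such problems are solved from a finite forecast.

We prove that ties remain exceptional. Let the discount function be $\beta^n g(n)$, where $g$ is, for instance, any positive nonincreasing function. Let the bounded rewards and the transition probabilities vary arbitrarily with time, provided that the rewards of different actions in a state stay apart. Then, for all $\beta$ outside a set of Hausdorff dimension zero, the optimal policy is unique, and its advantage at time $n$ is at least a negative power of $n$. Uniqueness also holds without the separation assumption, after almost any time-independent change in the rewards.

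We give two applications. First, forecast horizons exist for all such $\beta$, and grow at most logarithmically with time. Second, Carmon stated, and refuted by an example, the conjecture that the most patient term of a general weighted criterion eventually dictates the optimal policy. We show that for nonincreasing discount functions the conjecture holds in almost every model.

We end with examples. The exceptional set may be uncountable, the conjecture may fail on a residual subset of an interval, and with countably many states a tie may persist on a whole interval.

**Contents**

1. Introduction
2. Degenerate discount factors
3. General weighted criteria
4. Limits of the results

References

## 1. Introduction

**1.1. Time-varying Markov Decision Processes.** In this paper a *model* consists of:

- A finite state space $\mathbf X$ and finite action sets $\mathbf A(x)$, not all singletons. We write $W$ for the number of state-action pairs.
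- Transition probabilities $p_n(y|x,a)$ for every time $n\ge0$.
- Immediate rewards $r_n(x,a)$, with $|r_n(x,a)|\le R$.
- A positive function $g(n)$ which is *tempered*, meaning that

$$G(\rho)\equiv\sup_{n\ge0}\sum_{k=0}^\infty\rho^k\frac{g(n+k)}{g(n)}<\infty\qquad\text{for every }0\le\rho<1.\tag{1.1}$$

Every positive nonincreasing function is tempered, and so is every function lying between two positive constants. This covers hyperbolic discounting, learning curves and seasonal effects. We do not assume that any of the data converge or recur.

For $0<\beta<1$ the discount function is $f(n)=\beta^ng(n)$, and the criterion is

$$V(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty f(n)\,r_n(x_n,a_n).\tag{1.2}$$

Adjoining time to the state turns (1.2) into an ordinary discounted criterion with bounded rewards. It therefore suffices to consider deterministic Markov policies $\pi(x,n)$; see Section 1.4 of [1] and Chapter 6 of [2]. From now on "policy" means such a policy. The map $\pi(\cdot,n)$ is its *decision rule* at time $n$.

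Suppose that action $a$ is taken in state $x$ at time $n$, and that $\pi$ is followed afterwards. In the units of time $n$, the resulting value is

$$Q_n^\pi(x,a;\beta)=\sum_{k=0}^\infty\beta^k\frac{g(n+k)}{g(n)}\,\mathbb E^\pi_{n,x,a}\,r_{n+k}(x_{n+k},a_{n+k}).\tag{1.3}$$

This power series converges for complex $|z|<1$, and $|Q_n^\pi(x,a;z)|\le RG(|z|)$. For real $\beta\in[0,1)$ put $Q_n=\sup_\pi Q_n^\pi$ and $V_n(x;\beta)=\max_aQ_n(x,a;\beta)$. The optimality equations are

$$Q_n(x,a;\beta)=r_n(x,a)+\beta\frac{g(n+1)}{g(n)}\sum_yp_n(y|x,a)V_{n+1}(y;\beta).\tag{1.4}$$

Define the *loss* of an action and the *gap* at time $n$ by

$$\lambda_n(x,a;\beta)=V_n(x;\beta)-Q_n(x,a;\beta),\qquad \Delta_n(\beta)=\min_{x,\ a\ne a'}|Q_n(x,a;\beta)-Q_n(x,a';\beta)|.\tag{1.5}$$

Every nonzero loss at time $n$ is at least $\Delta_n(\beta)$. Iterating (1.4) gives

$$Q_n(x,a;\beta)-Q_n^\pi(x,a;\beta)=\sum_{k=1}^\infty\beta^k\frac{g(n+k)}{g(n)}\,\mathbb E^\pi_{n,x,a}\,\lambda_{n+k}(x_{n+k},a_{n+k};\beta).\tag{1.6}$$

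The *conserving set* $\Gamma(x,n)$ consists of the actions with zero loss. We call a policy *optimal* if it is optimal from every state at every time. By (1.6), this means that it only uses conserving actions. A policy which is only required to be optimal from time $0$ must use conserving actions at all pairs $(x,n)$ that it reaches with positive probability.

We call $\beta$ *degenerate* if $\Delta_n(\beta)=0$ for some $n$. When $\beta$ is not degenerate, there is exactly one optimal policy.

**1.2. Minimal models.** If two actions are copies of each other, every $\beta$ is degenerate. To measure how far a model is from such redundancy, define

$$s_n=\min_{\pi,\ x,\ a\ne a'}\ \max_{|z|\le1/2}\big|Q_n^\pi(x,a;z)-Q_n^\pi(x,a';z)\big|.\tag{1.7}$$

The minimum is attained, since the policies form a compact space in the product topology and (1.3) converges uniformly. Taking $z=0$ shows that

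$$s_n\ge\min_{x,\ a\ne a'}|r_n(x,a)-r_n(x,a')|.\tag{1.8}$$

We call the model *minimal* if $s_n>0$ for all $n$, and *uniformly minimal* if $\inf_ns_n>0$. Minimality says that no two distinct policies have the same values from every state and time, for all $\beta$. It is the analogue for Markov policies of the notion introduced in [1] for stationary ones.

**Lemma 1.1.** *Suppose that $p$ and $r$ do not depend on time. The model is uniformly minimal in each of the following cases:*

*(i) $r(x,\cdot)$ is one-to-one for every $x$.*

*(ii) The model is minimal and $\gamma\equiv\inf_n g(n+1)/g(n)>0$.*

*Proof.* Case (i) follows from (1.8). In case (ii), the $k$-th coefficient of the difference in (1.7) is $u_k\,g(n+k)/g(n)$. Here $u_k$ is a function, independent of $n$, of $x,a,a'$ and the next $k$ decision rules. By minimality some $u_k$ is always nonzero, and by compactness $k$ can be taken below a fixed bound. These $u_k$ take finitely many values. By Cauchy's estimate, the maximum in (1.7) is at least $(\gamma/2)^k|u_k|$. □

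**1.3. Motivation.** When the data are constant and $g\equiv1$, a minimal model has a unique optimal policy for all but finitely many $\beta$ in any interval $[0,\rho]$ with $\rho<1$. This is Theorem 2.6 of [1]. Its proof, which goes back to Blackwell [3], compares the finitely many analytic functions given by stationary policies. For sums of exponential discount functions, eventually stationary optimal policies were obtained in [4, 1, 5]. Example 4.3 of [1] shows that this structure may already be absent for a monotone discount function.

Uniqueness matters more when the data vary. To act at time $n$, one needs a *forecast horizon*: a number $H$ such that the next $H$ periods of data determine an optimal action, whatever follows. Stopping rules such as those of [6, 7] find one when the optimal action is unique. With ties, the problem may be impossible to solve from any finite amount of data [8]. The term degeneracy is taken from Ryan and Bean [9].

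The closest earlier result is that of Bean and Smith [10]. For deterministic problems, they proved uniqueness for almost all interest rates, assuming that the optimal strategy is eventually cyclic. That assumption leaves countably many candidates. It concerns the unknown solution, and aperiodic data give no reason to expect it. In Chapter 2 we prove generic uniqueness for finite stochastic models with no assumption on the solution.

A further motivation comes from sums of criteria with different discount functions. Conjecture 3.1 of [1] asserts that the most slowly decreasing term eventually dictates the policy. It is refuted there by an example with specially chosen numbers. In Chapter 3 we show that such examples have to be exceptional.

**1.4. The method.** A nonzero analytic function is small only on a small set. The difficulty is that exponentially many policies compete over $\ell$ periods, so a direct union bound is useless.

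We show that a much shorter list of policies suffices when few of the coming losses have an intermediate size. Large losses can be recognized from a rough value of $\beta$, and tiny losses can be ignored. A pigeonhole argument over scales then shows that the gap is not tiny at *most* times. Feeding this conclusion back into the same counting argument gives a bound at *every* time.

Covering exceptional parameters by sublevel sets of power series is familiar from the study of self-similar measures [11, 12]. Gaivão [13] obtains zero-dimensional exceptional sets for piecewise contractions of an interval by counting itineraries. Pigeonholing over scales is also a standard device. What is new here is the construction of the short list, in any finite dimension and under arbitrary time dependence.

## 2. Degenerate discount factors

Throughout this chapter we fix $0<\rho<1$ and $0<\alpha\le1$, and write $I=[0,\rho]$ and $\tau=\sqrt\rho$. Constants may depend on $\alpha,\rho,W,R$ and the function $G$. Any other dependence is indicated. In particular, they do not depend on time.

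We measure sets by their Hausdorff content,

$$\mathcal H^\alpha(E)=\inf\Big\{\sum_j|I_j|^\alpha\ :\ E\subset\bigcup_{j=1}^\infty I_j,\ \ I_j\text{ intervals}\Big\}.\tag{2.1}$$

It is countably subadditive, and $\mathcal H^1$ is outer Lebesgue measure. A set has Hausdorff dimension zero exactly when its content is zero for every $\alpha\in(0,1]$.

**2.1. Two estimates.**

**Lemma 2.1.** *There is a constant $B\ge1$ such that:*

*(i) Every loss $\lambda_n(x,a;\cdot)$ is $B$-Lipschitz on $I$.*

*(ii) If $\beta\in I$ and $\lambda_t(y,\pi(y,t);\beta)\le\tau^\ell$ for all $y$ and all $n<t\le n+\ell$, then*

$$0\le Q_n(x,a;\beta)-Q_n^\pi(x,a;\beta)\le B\tau^\ell\qquad\text{for all }x,a.$$

*Proof.* By Cauchy's estimate, each $Q_n^\pi(x,a;\cdot)$ is Lipschitz on $I$ with constant $RG(\tau)/(\tau-\rho)$. Suprema preserve this constant, which gives (i).

For (ii), use (1.6). The terms with $k\le\ell$ contribute at most $G(\rho)\tau^\ell$. For $k>\ell$ we have $\beta^k\le\tau^\ell\tau^k$, and every loss is at most $2RG(\rho)$. These terms therefore contribute at most $2RG(\rho)G(\tau)\tau^\ell$. □

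For $s>0$, let $\mathcal F_s$ be the family of analytic functions $D$ on the unit disc such that

$$|D(z)|\le2RG(|z|)\ \text{ for all }z,\qquad\max_{|z|\le1/2}|D(z)|\ge s.$$

If $s_n\ge s$, then $Q_n^\pi(x,a;\cdot)-Q_n^\pi(x,a';\cdot)\in\mathcal F_s$ for all $\pi$, $x$ and $a\ne a'$. The following estimate is of a classical kind. We prove it for completeness.

**Lemma 2.2.** *For every $s>0$ there are $d=d(s)\ge1$ and $C_0=C_0(s)$ such that*

$$\mathcal H^\alpha\{\beta\in I:|D(\beta)|\le\varepsilon\}\le C_0\,\varepsilon^{\alpha/d}\qquad\text{for all }D\in\mathcal F_s,\ \varepsilon>0.$$

*Proof.* By Montel's theorem, $\mathcal F_s$ is compact under locally uniform convergence. It does not contain the zero function. Hence the number of zeros of $D$ in $|z|\le\tau$, counted with multiplicity, has a bound $d\ge1$ over $\mathcal F_s$. Indeed, along a convergent sequence this number is bounded, by Rouché's theorem on a larger circle which avoids the zeros of the limit.

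Write $D=PU$, where $P$ is the monic polynomial with these zeros. We claim that $|U|\ge c_0$ on $I$, for some $c_0>0$ independent of $D$.

Otherwise there are $D_j=P_jU_j$ and $\beta_j\in I$ with $U_j(\beta_j)\to0$. Passing to a subsequence, we may assume that $D_j\to D$, $P_j\to P$ and $\beta_j\to\beta$. On the circle $|z|=(1+\tau)/2$ we have $|P_j|\ge((1-\tau)/2)^d$. So $U_j$ converges uniformly on that circle, and also inside it by the maximum principle. The limit $U$ satisfies $PU=D$, so it is not identically zero, and $U(\beta)=0$. This contradicts Hurwitz's theorem, because no $U_j$ vanishes in $|z|<\tau$.

If $\varepsilon<c_0$ and $|D(\beta)|\le\varepsilon$, then $|P(\beta)|\le\varepsilon/c_0<1$. Thus $\beta$ lies within $(\varepsilon/c_0)^{1/d}$ of a zero of $P$. The set in question is therefore covered by $d$ intervals of length $2(\varepsilon/c_0)^{1/d}$. For $\varepsilon\ge c_0$, one such interval covers $I$. □

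**2.2. Windows with few ambiguous times.** Let $M\ge2$ be an integer and let $\ell$ be a positive multiple of $M$. We call a time $t$ *$(\ell,M)$-ambiguous at $\beta$* if

$$\tau^\ell<\lambda_t(y,a;\beta)\le\tau^{\ell/M}\qquad\text{for some }y,a.$$

Let $E(n,\ell,M)$ be the set of $\beta\in I$ with the following two properties:

- $\Delta_n(\beta)\le\tau^\ell$.
- At most $\ell/M$ of the times in $(n,n+\ell]$ are $(\ell,M)$-ambiguous at $\beta$.

**Lemma 2.3.** *For every $s>0$ there are an integer $M=M(s)\ge2$ and constants $C_1(s),\kappa(s)>0$ such that*

$$\mathcal H^\alpha\big(E(n,\ell,M)\big)\le C_1(s)\,e^{-\kappa(s)\ell}$$

*whenever $s_n\ge s$ and $\ell$ is a positive multiple of $M$.*

*Proof.* Take $d$ and $C_0$ from Lemma 2.2, and choose $M$ so large that

$$\big(eM2^W/\tau\big)^{1/M}\le\tau^{-\alpha/(2d)}.$$

Consider the grid of multiples of $\tau^{\ell/M}/B$ in $I$. It has at most $2B\tau^{-\ell/M}$ points. At each grid point fix one policy all of whose actions have zero loss there.

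Let $\Pi$ be the list of all policies obtained from these by replacing the decision rules at no more than $\ell/M$ of the times in $(n,n+\ell]$. There are at most $2^W$ decision rules, and $\binom{\ell}{\ell/M}\le(eM)^{\ell/M}$. Therefore

$$|\Pi|\le2B\big(eM2^W/\tau\big)^{\ell/M}\le2B\,\tau^{-\alpha\ell/(2d)}.$$

Let $\beta\in E(n,\ell,M)$, and take the policy of the nearest grid point. By Lemma 2.1(i), each of its actions has loss at most $\tau^{\ell/M}$ at $\beta$. At a time which is not ambiguous, these losses must then be at most $\tau^\ell$. At each ambiguous time in $(n,n+\ell]$, replace the decision rule by one with zero losses at $\beta$.

The resulting policy $\pi$ belongs to $\Pi$ and satisfies the hypothesis of Lemma 2.1(ii). Since $\Delta_n(\beta)\le\tau^\ell$, there are $x$ and $a\ne a'$ with

$$|Q_n^\pi(x,a;\beta)-Q_n^\pi(x,a';\beta)|\le(B+1)\tau^\ell.$$

The list $\Pi$ does not depend on $\beta$. Summing the bound of Lemma 2.2 over $\pi\in\Pi$ and over $x,a,a'$, we obtain

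$$\mathcal H^\alpha\big(E(n,\ell,M)\big)\le|\Pi|\,W^2C_0\big((B+1)\tau^\ell\big)^{\alpha/d}\le2B(B+1)W^2C_0\,\tau^{\alpha\ell/(2d)}.\qquad\square$$

**2.3. Removing the restriction on ambiguous times.** We now use Lemma 2.3 twice: first on many short windows, and then on one long window.

**Lemma 2.4.** *Let $s,s'>0$ and $M=M(s)$. There are a positive integer $\Lambda$ and constants $C_2,\kappa_2>0$, depending on $s$ and $s'$, with the following property. Suppose that $s_n\ge s$, that $L$ is a positive multiple of $\Lambda$, and that $s_t<s'$ for at most $L/(2M)$ of the times $t\in(n,n+L]$. Then*

$$\mathcal H^\alpha\{\beta\in I:\Delta_n(\beta)\le\tau^L\}\le C_2e^{-\kappa_2L}.$$

*Proof.* Put

$$m=M(s'),\qquad J=4WMm,\qquad\Lambda=Mm^J,\qquad\ell_j=m^jL/\Lambda\quad(0\le j\le J).$$

Thus $\ell_{j-1}=\ell_j/m$ and $\ell_J=L/M$. We claim that

$$\{\beta\in I:\Delta_n(\beta)\le\tau^L\}\ \subset\ E(n,L,M)\ \cup\ \bigcup_{j=1}^J\ \bigcup_{\substack{n<t\le n+L\\ s_t\ge s'}}E(t,\ell_j,m).\tag{2.2}$$

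Fix $\beta\in I$ outside the right-hand side.

*Choice of a scale.* There are $2LW$ losses at the times in $(n,n+2L]$. The $J$ intervals $(\tau^{\ell_j},\tau^{\ell_{j-1}}]$ are disjoint, so one of them contains at most $2LW/J=L/(2Mm)$ of these losses. Fix its index $j$, which may depend on $\beta$. Then at most $L/(2Mm)$ of the times in $(n,n+2L]$ are $(\ell_j,m)$-ambiguous.

*The short windows.* Call $t\in(n,n+L]$ *crowded* if $(t,t+\ell_j]$ contains more than $\ell_j/m$ of these ambiguous times. All such windows lie in $(n,n+2L]$, and each time belongs to at most $\ell_j$ of them. Hence

$$\#\{\text{crowded times}\}\cdot\frac{\ell_j}{m}\le\ell_j\cdot\frac{L}{2Mm},$$

and at most $L/(2M)$ times are crowded.

So, with at most $L/M$ exceptions, a time $t\in(n,n+L]$ is not crowded and has $s_t\ge s'$. For such a time, the fact that $\beta\notin E(t,\ell_j,m)$ forces

$$\Delta_t(\beta)>\tau^{\ell_j}\ge\tau^{L/M}.$$

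*The long window.* At each of these times, every nonzero loss exceeds $\tau^{L/M}$. Thus at most $L/M$ of the times in $(n,n+L]$ are $(L,M)$-ambiguous. Since $\beta\notin E(n,L,M)$, it follows that $\Delta_n(\beta)>\tau^L$. This proves (2.2).

By Lemma 2.3, the content of the right-hand side of (2.2) is at most

$$C_1(s)e^{-\kappa(s)L}+JL\,C_1(s')e^{-\kappa(s')L/\Lambda},$$

which decays exponentially in $L$. □

**2.4. Uniqueness and the size of the gap.** We can now prove our main results.

**Theorem 2.5.** *Consider a minimal model such that*

$$\lim_{s\downarrow0}\ \liminf_{L\to\infty}\ \frac1L\,\#\{t\le L:s_t<s\}=0.\tag{2.3}$$

*Then the set of degenerate discount factors has Hausdorff dimension zero. For every $\beta\in(0,1)$ outside this set, the optimal policy is unique.*

*Proof.* Fix $n$, $\rho$ and $\alpha$. Put $s=s_n$ and $M=M(s)$. By (2.3), there is $s'>0$ such that the set $\{t:s_t<s'\}$ has lower density strictly below $1/(2M)$.

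Lower density is unchanged if we count in $(n,n+L]$ and restrict $L$ to multiples of $\Lambda$. Hence Lemma 2.4 applies for arbitrarily large $L$, and

$$\mathcal H^\alpha\{\beta\le\rho:\Delta_n(\beta)=0\}=0.$$

Take the union over $n$ and over a sequence $\rho\uparrow1$. Since $\alpha$ was arbitrary, the theorem follows. □

Every uniformly minimal model satisfies (2.3). The weaker condition also yields a statement about all models, in which only finitely many parameters are perturbed.

**Corollary 2.6.** *Consider any model. For Lebesgue-almost every $\xi\in\mathbb R^W$, the model with rewards $r_n(x,a)+\xi(x,a)$ has a unique optimal policy for all $\beta$ outside a set of Hausdorff dimension zero.*

*Proof.* Let $\xi$ be uniformly distributed on an arbitrary unit cube, and let $\sigma_t$ be the right-hand side of (1.8) for the new rewards at time $t$. Then $\mathbb P(\sigma_t<s)\le2W^2s$. In particular, almost surely all $\sigma_t$ are positive. By Fatou's lemma,

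$$\mathbb E\,\liminf_{L\to\infty}\frac1L\#\{t\le L:\sigma_t<s\}\le2W^2s.$$

The random variable on the left is monotone in $s$, so it tends to zero almost surely as $s\downarrow0$. By (1.8), Theorem 2.5 applies almost surely. □

For uniformly minimal models we obtain a bound which is the same at all times and for all data.

**Theorem 2.7.** *Consider a uniformly minimal model, and let $0<s\le\inf_ns_n$.*

*(i) There are $C,c>0$, depending only on $\alpha,\rho,W,R,G$ and $s$, such that*

$$\mathcal H^\alpha\{\beta\in[0,\rho]:\Delta_n(\beta)\le\varepsilon\}\le C\varepsilon^c\qquad\text{for all }n\ge0,\ \varepsilon>0.$$

*(ii) There is a set $Z\subset(0,1)$ of Hausdorff dimension zero such that, for every $\beta\in(0,1)\setminus Z$, some $\nu<\infty$ satisfies*

$$\Delta_n(\beta)\ge(n+2)^{-\nu}\qquad\text{for all }n\ge0.\tag{2.4}$$

*Proof.* Apply Lemma 2.4 with $s'=s$. For $\varepsilon\le\tau^\Lambda$, let $L$ be the largest multiple of $\Lambda$ with $\tau^L\ge\varepsilon$. Then $\tau^L<\varepsilon\tau^{-\Lambda}$, and (i) follows with $c=\kappa_2/\log(1/\tau)$. Larger values of $\varepsilon$ are covered by increasing $C$.

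Let $Z$ be the set of $\beta$ for which (2.4) fails for every $\nu$. By (i), for every $\nu$,

$$\mathcal H^\alpha(Z\cap[0,\rho])\le C\sum_{n=0}^\infty(n+2)^{-c\nu}.$$

The right-hand side tends to zero as $\nu\to\infty$. Since $\alpha$ and $\rho$ are arbitrary, (ii) follows. □

**2.5. Application to forecast horizons.** Let $\beta\le\rho$. Let $Q_n^H$ be the optimal action values when only the terms $k<H$ are kept in (1.3). They are computed by Dynamic Programming from $H$ periods of data, and

$$|Q_n-Q_n^H|\le\eta_H\equiv RG(\tau)\tau^H.$$

We use a stopping rule of the type introduced in [6]. Let $H_n(\beta)$ be the least $H\ge1$ such that, in every state, the best action for $Q_n^H$ beats all others by more than $2\eta_H$. If there is no such $H$, put $H_n(\beta)=\infty$.

When the rule stops, the selected actions are optimal at time $n$ for every continuation of the data which respects the bounds $R$ and $G$. So $H_n(\beta)$ is a forecast horizon.

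**Theorem 2.8.** *Under the assumptions of Theorem 2.5, $H_n(\beta)$ is finite for all $n$, for every $\beta\in(0,\rho]$ outside a set of Hausdorff dimension zero. If the model is uniformly minimal, then in addition:*

*(i) $H_n(\beta)=O(\log n)$ for every $\beta\in(0,\rho]\setminus Z$.*

*(ii) The Lebesgue measure of $\{\beta\le\rho:H_n(\beta)>H\}$ is at most $C'e^{-c'H}$, where $C',c'>0$ depend only on $\rho,W,R,G$ and a positive lower bound for the $s_n$.*

*Proof.* If $\Delta_n(\beta)>4\eta_H$, then in each state the optimal action beats the others by more than $2\eta_H$ in the truncated problem. Hence $H_n(\beta)\le H$. The three assertions now follow from Theorem 2.5, Theorem 2.7(ii), and Theorem 2.7(i) with $\alpha=1$. □

In particular, for $\beta$ drawn uniformly from $(0,\rho]$, the expected length of the forecast needed for an exactly optimal decision is bounded. The bound is the same however the data are chosen within the stated class.

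## 3. General weighted criteria

**3.1. The conjecture.** In this chapter the transition probabilities $p$ do not depend on time. The criterion is

$$V(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty\sum_{k=1}^Kf_k(n)\,r^{(k)}(x_n,a_n),\tag{3.1}$$

where the $f_k$ are absolutely summable and $f_1>0$. Let $\Gamma(x,n)$ be the conserving sets of (3.1), and let $\Gamma_1(x,n)$ be those of its first term alone. Conjecture 3.1 of [1] assumes that

$$\bar\beta_k^{\,n}\ge f_k(n)\ge\underline\beta_k^{\,n},\qquad1>\bar\beta_1\ge\underline\beta_1>\bar\beta_2\ge\underline\beta_2>\cdots.\tag{3.2}$$

In our notation, it asserts that $\Gamma(x,n)\subset\Gamma_1(x,n)$ for all $x$ and all large $n$. For exponential $f_k$ this is a result of Feinberg and Shwartz [4].

We will only need the following consequence of (3.2):

$$\sum_{t\ge n}|f_k(t)|=O\big(n^{-j}f_1(n)\big)\qquad\text{for all }k\ge2\text{ and all }j.\tag{3.3}$$

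We call the first criterion *dominant* if it has the following two properties:

- Every $\Gamma_1(x,n)$ is a singleton.
- For every choice of further terms satisfying (3.3), there is an $N$ such that $\Gamma(x,n)=\Gamma_1(x,n)$ for all $x$ and all $n\ge N$.

Dominance implies the conclusion of the conjecture.

Let $\hat Q_n(x,a)=\sup_\pi\mathbb E^\pi_{n,x,a}\sum_{t\ge n}f_1(t)r^{(1)}(x_t,a_t)$. Section 3.3 of [1] observes that a lower bound on the losses would rescue the conjecture. We use this observation in the following form.

**Lemma 3.1.** *The first criterion is dominant if, for some $\nu<\infty$,*

$$|\hat Q_n(x,a)-\hat Q_n(x,a')|\ge f_1(n)(n+2)^{-\nu}\qquad\text{for all }n,\ x,\ a\ne a'.\tag{3.4}$$

*Proof.* By (3.4), each $\Gamma_1(x,n)$ is a singleton. The action values of (3.1) from time $n$ differ from $\hat Q_n$ by at most

$$\sum_{k\ge2}\max|r^{(k)}|\sum_{t\ge n}|f_k(t)|.$$

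By (3.3), for large $n$ this is less than half the right-hand side of (3.4). The two criteria then order the actions in the same way. □

**3.2. Typical discount factors.**

**Theorem 3.2.** *Let $p$ be arbitrary, let $g$ be tempered, and let $r^{(1)}(x,\cdot)$ be one-to-one for every $x$. Then the criterion with reward $r^{(1)}$ and discount function $f_1(n)=\beta^ng(n)$ is dominant for all $\beta\in(0,1)$ outside a set of Hausdorff dimension zero. The same holds whenever the model $(p,r^{(1)},g)$ is uniformly minimal.*

*Proof.* We have $\hat Q_n=f_1(n)Q_n(\cdot,\cdot;\beta)$. Combine Lemma 1.1, Theorem 2.7(ii) and Lemma 3.1. □

The counterexample of [1] is of this form, with $g(n)=(1+3^{-n})/2$ and a one-to-one reward. Its discount factor $\beta=3/4$ lies in the exceptional set.

**3.3. Typical models.** We may instead keep the discount functions fixed and vary the transition probabilities.

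**Theorem 3.3.** *Let $f_1$ be positive, summable and tempered, for example nonincreasing. Let $r^{(1)}(x,\cdot)$ be one-to-one for every $x$. Then the first criterion is dominant for Lebesgue-almost every transition law $p$.*

*In particular, for any discount functions satisfying (3.2) with $f_1$ nonincreasing, Conjecture 3.1 of [1] holds for almost every finite model.*

*Proof.* With a single state, (3.4) is immediate. Otherwise fix a state $o$ and a transition law $p'$. For $0<\beta<1$ define

$$p^\beta(y|x,a)=\beta p'(y|x,a)+(1-\beta)\mathbf 1\{y=o\}.$$

Let $Q_n,V_n$ refer to the model with transitions $p'$, reward $r^{(1)}$ and $g=f_1$. Put

$$U_n(x)=f_1(n)V_n(x;\beta),\qquad c_n=(1-\beta)\sum_{t>n}U_t(o).$$

The series converges because $|U_t|\le RG(\beta)f_1(t)$. By (1.4),

$$f_1(n)r^{(1)}(x,a)+\sum_yp^\beta(y|x,a)\big(U_{n+1}(y)+c_{n+1}\big)=f_1(n)Q_n(x,a;\beta)+c_n.$$

Maximizing over $a$, we see that $U_n+c_n$ solves the optimality equations of the first criterion under $p^\beta$. It also tends to zero. There is only one such solution, since the sup-distance between two solutions at time $n$ is at most their distance at time $n+1$. Hence, under $p^\beta$,

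$$\hat Q_n(x,a)=f_1(n)Q_n(x,a;\beta)+c_n.$$

By Theorem 2.7(ii), the law $p^\beta$ satisfies (3.4) for almost every $\beta$.

Each $\hat Q_n$ is continuous in $p$, being a uniform limit of finite-horizon values. So the set of laws for which (3.4) fails for every $\nu$ is Borel. In the coordinates $p(y|x,a)$ with $y\ne o$, we have $p^\beta=\beta p'$. This Borel set therefore meets every ray from the origin in a null set, and integration in polar coordinates shows that it is null.

Lemma 3.1 gives the first assertion. The second follows because almost every reward function is one-to-one. □

## 4. Limits of the results

**4.1. Examples.** The first two examples concern Chapter 3, and the last two concern uniqueness. In all of them, $o$ denotes an absorbing state with zero reward.

**Example 4.1.** *The conjecture may fail on a residual set.*

In state $x$, action $a$ earns $1$ and leads to $y$, while action $a'$ earns $0$ and leads to $y'$. The states $y$ and $y'$ earn $-2$ and $0$ respectively, and both lead back to $x$. Define

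$$b_n=\frac{n+1}{2^{i+1}}\quad\text{for }2^i\le n+1<2^{i+1},\qquad g(0)=1,\qquad g(n+1)=\frac{g(n)}{2b_n}.$$

Since $1/2\le b_n<1$, the function $g$ is nonincreasing and $g(n)\ge2^{-n}$. Both actions return to $x$ after two steps, so

$$Q_n(x,a;\beta)-Q_n(x,a';\beta)=1-\beta/b_n.$$

For every $\beta\in[1/2,1)$ we get $\Delta_n(\beta)\le2/(n+1)$ infinitely often. Thus the power of $n$ in (2.4) cannot be replaced by a bound that decays more slowly than every power.

Now take this as the first criterion. Add a second one, with $f_2(n)=5^{-n}$, which pays $1$ for $a'$ and nothing otherwise. For $\beta\in(1/2,1)$ the bounds (3.2) hold with $\underline\beta_1=\beta/2$.

If $0<b_n-\beta<5^{-n}/2$, then $\Gamma_1(x,n)=\{a\}$ and $\Gamma(x,n)=\{a'\}$. The set of $\beta$ for which this happens infinitely often is a dense $G_\delta$ subset of $(1/2,1)$. So the exceptional set in Theorem 3.2 may be residual in an interval, although its dimension is zero.

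**Example 4.2.** *Neither assumption of Theorem 3.2 can be dropped.*

In both parts, action $a$ leads from $x$ to $y$, while $a'$ earns $0$ and leads from $x$ to $o$. The second criterion again pays $1$ for $a'$ only. To make $x$ reachable at all times, add a state with zero reward which moves to $x$ with probability $1/2$ and otherwise stays.

*(a) A model which is not minimal.* Let $a$ earn $0$. In $y$ one may wait, earning $0$, or earn $1$ and move to a state which earns $-4$ and leads to $o$. Let $g(0)=1$ and $g(n+1)=g(n)$, except that $g(n+1)=g(n)/8$ at the times $n=2^{2^j}$. Take $f_2(n)=20^{-n}$. For $\beta\in(1/2,1)$, (3.2) holds with $\underline\beta_1=\beta/8$.

Leaving $y$ is profitable exactly at the special times. If $n$ is special, the next special time is $n^2$. So at time $n$ the first criterion prefers $a$, by an amount in $(0,\beta^{n^2}]$. For large $n$ this is less than $f_2(n)$. The conjecture therefore fails for every $\beta\in(1/2,1)$.

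*(b) A function which is not tempered.* Let $a$ earn $1$, and let $y$ start a cycle of two states with rewards $-1$ and $1$. Put $g(t)=2^{-t}$, except that

$$g(n+k)=2^{-n}\binom nk\qquad\text{for }n=3^{2^j},\ 0\le k\le n.$$

Then $2^{-t}\le g(t)\le1$. Take $f_2(n)=4^{-n}$, so that (3.2) holds for $\beta\in(1/2,1)$. At the odd times $n=3^{2^j}$, the advantage of $a$ in the first criterion is

$$\sum_{k\ge0}(-1)^kf_1(n+k)=\Big(\frac{\beta(1-\beta)}2\Big)^n+\frac{(\beta/2)^{2n+1}}{1+\beta/2}+O\big(\beta^{n^2}\big).$$

For large $n$ this is positive and smaller than $4^{-n}$. Again the conjecture fails for every $\beta\in(1/2,1)$.

**Example 4.3.** *Uncountably many ties.*

We show that "dimension zero" in Theorem 2.5 cannot be replaced by "countable". Let $g\equiv1$. Consider a function of the form

$$D(\beta)=(1-2\beta)^2+\sum_{j\ge3}\beta^j\varphi_j(\beta),\qquad\varphi_j(\beta)=\sum_{i=1}^3c_{ji}(\beta-b_{ji})^+,\tag{4.1}$$

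with $b_{ji}\in[1/2,1]$ and $\sum_i|c_{ji}|\le2^{-j}$. We first realize $D$ as $Q_0(x,a;\cdot)-Q_0(x,a';\cdot)$.

The model has three option states. In the $i$-th of them, at time $j$, one may go to $o$ for nothing, or pay $b_{ji}$ and move to a state which earns $1$ and leads to $o$. This choice is worth $(\beta-b_{ji})^+$. For $j<3$ put $b_{ji}=1/2$.

The two actions $a$ and $a'$ in $x$ earn $1$ and $0$, and lead to separate waiting states. The first waiting state earns $-4$ at time $1$ and $4$ at time $2$. All other waiting rewards are zero. Choose the transitions so that, for a start at time $0$, option $i$ is reached at time $j\ge3$ with probability $c_{ji}^+$ after $a$, and with probability $c_{ji}^-$ after $a'$. This is possible because these probabilities add up to at most $1/4$. The model is finite and realizes $D$. It is uniformly minimal by (1.8).

We now choose the $\varphi_j$ inductively. Let $D_j$ be the partial sum in (4.1). We maintain a finite set $S_j\subset[1/2,3/4)$, near each point of which $D_j$ is a polynomial, and at each point of which $D_j=D_j'=0<D_j''$. We begin with $S_2=\{1/2\}$.

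At stage $j$, pick $u\in S_{j-1}$ and put $F=D_{j-1}/\beta^j$. Then $F(u)=F'(u)=0$, and $F''>0$ near $u$. For $v$ slightly larger than $u$, the tangent to $F$ at $v$ vanishes at a point $u_0\in(u,v)$. With $w=2(v-u_0)$, define

$$\varphi_j(\beta)=-F'(v)\big[(\beta-u_0)^+-2(\beta-u_0-w)^++(\beta-u_0-2w)^+\big].$$

Choose $v<\min(u+1/j,\,3/4)$ so close to $u$ that $4F'(v)\le2^{-j}$, and that the support $[u_0,u_0+2w]$ lies in $[1/2,1]$ and avoids $S_{j-1}$. Near $v$, the function $-\varphi_j$ is the tangent to $F$. So $S_j=S_{j-1}\cup\{v\}$ has the required property.

Arrange for every point of $S=\bigcup_jS_j$ to be picked infinitely often. Then $S$ has no isolated points, and the continuous function $D$ vanishes on $S$. It therefore vanishes on the closure of $S$, which is perfect and hence uncountable. At each of these discount factors both initial actions are optimal.

**Example 4.4.** *With countably many states, a tie may persist on an interval.*

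For $b\in[1/2,1)$ put $h_{-2}=h_{-1}=0$ and $h_0=1$. For $k\ge1$, choose $h_k\in[0,1)$ recursively so that all the numbers

$$c_k=h_k-2h_{k-1}/b+h_{k-2}/b^2$$

are integers. Then $c_0=1$, $|c_k|\le4$, and for $0<\beta<1$,

$$\sum_kc_k\beta^k=(1-\beta/b)^2\sum_kh_k\beta^k\ge0,$$

with equality at $\beta=b$.

Let $g\equiv1$. Let the states be $o$ and the finite prefixes of all these integer sequences. An action appends a term $c_k$ for which the result is again such a prefix, and earns $-c_k$. At the empty prefix we add a second action, which earns $0$ and leads to $o$.

Every infinite path through the prefixes is a termwise limit of the sequences above, so its value is at most zero. For each $\beta\in[1/2,1)$, the path with $b=\beta$ has value zero. Thus both initial actions are optimal for every $\beta\in[1/2,1)$.

This model is deterministic, has at most nine actions in each state, and has bounded integer rewards which are one-to-one in each state. So finiteness of the state space is essential in Theorem 2.5.

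**4.2. Discussion.** Two questions are not settled here. We do not know whether minimality alone, without (2.3), suffices in Theorem 2.5. We also do not know whether Theorem 3.3 holds for every $f_1$ satisfying (3.2), tempered or not. Example 4.2(b) does not decide this, since it concerns a single transition law.

The constants are uniform but poor. The proof of Lemma 2.4 uses at least $W$ geometrically spaced scales, so the exponent $c$ it gives in Theorem 2.7 is at best exponentially small in $W$. Theorem 2.8 therefore bounds forecast horizons uniformly over time and over the data, but does not give a polynomial bound in the size of the model.
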